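# Zeroth-Order Non-smooth Non-convex Optimization Beyond Stationarity via Restarted Gaussian Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper identifies the limit set of a zeroth-order method for an arbitrary Lipschitz objective on a compact convex body in $\mathbb R^d$. The method is the two time-scale Gaussian smoothing recursion of Paul and Bhatnagar, restarted in stages of random length. The measurement noise is either additive and i.i.d., with positive variance and finite fourth moment, or merely of bounded variance, in which case Gaussian noise is added. In a stage of at most $N$ steps, the step size is $N^{-a}$ and the ratio of the smoothing parameter to the noise level is of order $N^{-c}$. We take $2c<a\le1$, with $c$ in an explicit small interval below $1/2$. If $2d(a-2c)<1-2c$, then almost surely the set of points visited in a stage converges to an entire connected component of a sublevel set, on which the objective is constant. Consequently, all limit points are Mordukhovich stationary, and a simple output rule converges to one of them. For semialgebraic problems all limit points are local minimizers, with no genericity or regularity assumption. For $d\ge2$ the threshold is sharp: when the inequality is strictly reversed, there is a Lipschitz objective for which, with positive probability, the iterates stay away from every local minimizer.

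## I. Introduction

The problem studied here is

$$\min_{x\in\mathcal X} f(x),\qquad f(x)=\mathbb E[F(x,\zeta)],\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior, $f$ is Lipschitz, and only the noisy values $F(x,\zeta)$ are observed.

Paul and Bhatnagar [1] proposed a projected two time-scale method for (1), based on Gaussian smoothing [2]. They state that it converges almost surely to the Clarke stationary set, and they ask for noise conditions under which it avoids saddle points. Other smoothing methods come with guarantees of Goldstein stationarity [3], or of mollifier stationarity along a subsequence [4]. For general Lipschitz functions, however, Clarke and Goldstein stationarity can be vacuous. For a Baire-generic nonexpansive function, every point is Clarke stationary [5].

Stronger conclusions for gradient-type methods have relied on the structure of $f$. Pemantle [6] proved avoidance of strict saddles of smooth functions. Convergence to local minimizers is known for generic linear perturbations of definable functions that are weakly convex [7] or subdifferentially regular [8]. Without regularity it can fail under bounded noise [9], [10], while Gaussian noise excludes convergence to a prescribed point of a definable function that is not Mordukhovich stationary [9]. These results cover neither degenerate saddles nor general Lipschitz functions. Moreover, descent trajectories need not converge to a point even when $f$ is smooth [11].

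More can be obtained by probing at distances that do not tend to zero. This gives global convergence [12] or, with exact values of a directionally differentiable function, directional stationarity [13]. Simulated annealing finds global minimizers, at a cost exponential in the inverse temperature [14], [15]. Maryak and Chin [16] observed that the randomness of a difference estimator can itself act as the annealing noise. Hitting times of Langevin methods are bounded in [17] under an isoperimetric condition.

This leaves two questions about a method with vanishing steps and polynomial gains: 1) what is its limit set when nothing beyond Lipschitz continuity is assumed, and 2) which gains force it to leave every point from which a lower value can be reached without climbing? We answer both for a restarted form of the recursion in [1], within an explicit range of exponents.

Our analysis departs from that of [1] in two ways, and uses none of its convergence results. First, we do not regard the smoothed gradient as an approximate Clarke subgradient. That approximation is not uniform: for $f(x)=|x|$, the derivative of the smoothing with parameter $\lambda$ at $x=\lambda^2$ tends to $0$, whereas $f'(\lambda^2)=1$. Second, we do not use the Clarke differential inclusion, whose trajectories need not approach stationary points [18]. We compare the iterates with a reversible reflected diffusion.

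Our contributions, all under Assumptions 1–3 below, are the following.

1. We prove that, if $2d(a-2c)<1-2c$, the limit set is almost surely a whole component of a sublevel set, and $f$ is constant on it (Theorem 2).
2. Under the same inequality, we obtain an output sequence that converges almost surely to a single stationary point of any Lipschitz objective, and to a local minimizer of any semialgebraic problem (Corollary 1). We also give a finite-time guarantee (Corollary 2).
3. For $d\ge2$, we show that the conclusion of Theorem 2 can fail whenever $2d(a-2c)>1-2c$ (Theorem 3).

## II. Notation

The Euclidean norm is $\|\cdot\|$. The projection onto $\mathcal X$ is $\mathcal P_{\mathcal X}$, and the normal cone is $\mathcal N_{\mathcal X}$. We write $\partial_Lf$ for the limiting (Mordukhovich) subdifferential [19], and call $x$ *stationary* if $0\in\partial_Lf(x)+\mathcal N_{\mathcal X}(x)$. This implies Clarke stationarity. The Gaussian smoothing of $f$ is $f_r(x)=\mathbb Ef(x+rU)$, where $U$ is standard Gaussian. The Wasserstein distance of order one is $\mathcal W_1$.

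For $x\in\mathcal X$ and $h\ge0$, let $\mathcal C(x,h)$ be the connected component containing $x$ of $\{z\in\mathcal X:f(z)\le f(x)+h\}$. It is compact, and

$$x'\in\mathcal C(x,h)\quad\Longrightarrow\quad\mathcal C(x',h')\subset\mathcal C(x,h+h').\tag{2}$$

A *floor* is a connected component of some set $\{x\in\mathcal X:f(x)\le\ell\}$ on which $f\equiv\ell$. Thus any connected set that joins a floor to a lower point also contains a higher point.

The constants $C$ and $\gamma$ are positive and may change between lines. They depend only on $d$, $\mathcal X$, the Lipschitz constant, the noise law and the exponents. An event is *negligible* if its probability decays faster than every power of $N$.

## III. Restarted Zeroth-Order Two Time-Scale Projected Method

The method runs in stages $k=k_0,k_0+1,\dots$, where $k_0\ge1$ is arbitrary. Put

$$N_k=2^{k^2},\qquad\alpha_k=N_k^{-a},\qquad\beta_k=N_k^{-b}.$$

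The length $R_k$ of stage $k$ is uniform on $\{1,\dots,N_k\}$ and independent of everything else, as in the randomized stopping rule of [20]. The stage starts with $y_0=0$ and with $x_0$ equal to the last iterate of the previous stage. The first starting point is any point of $\mathcal X$. For $0\le n<R_k$, the stage performs the recursion of [1]:

$$\begin{aligned}
\tilde g_n&=\frac{F(x_n+\lambda_kU_n,\zeta_n^1)-F(x_n-\lambda_kU_n,\zeta_n^2)}{2\lambda_k}\,U_n,\\
y_{n+1}&=y_n+\beta_k(\tilde g_n-y_n),\qquad x_{n+1}=\mathcal P_{\mathcal X}(x_n-\alpha_ky_n).
\end{aligned}\tag{3}$$

The $U_n$ are independent standard Gaussian vectors. We write $\mathcal F_n$ for the history before step $n$, $A_k$ for the set of iterates of stage $k$, and $\xi_k$ for its last iterate.

**Assumption 1.** The function $f$ is $L$-Lipschitz on $\mathbb R^d$, with $L\ge1$. The set $\mathcal X$ is compact and convex with nonempty interior.

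**Assumption 2.** Every measurement uses a fresh independent copy of $\zeta$, and one of the following holds.

- (A) $F(x,\zeta)=f(x)+\sigma\zeta$, where $\sigma>0$, $\mathbb E\zeta=0$, $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4<\infty$. In this case $\lambda_k=N_k^{-c}$, and we put $\sigma_k=\sigma$.
- (B) $F(x,\zeta)$ has mean $f(x)$ and variance bounded uniformly on $\mathbb R^d$. In this case $\lambda_k=N_k^{-c/2}$, and an independent centered Gaussian variable of standard deviation $\sigma_k=N_k^{c/2}$ is added to each measurement.

**Assumption 3.** The exponents satisfy

$$0\le b<1,\qquad 1-\frac{1-b}{500}\le2c<a\le1.$$

The *temperature* of stage $k$ is $T_k=\alpha_k\sigma_k^2/(4\lambda_k^2)$, a constant multiple of $N_k^{-(a-2c)}$. The threshold condition, which we assume only where stated, is

$$2d\,(a-2c)<1-2c.\tag{4}$$

**Remark 1.** In case (A) no noise is injected, and $\sigma$ need not be known. Case (B) covers bounded-variance oracles as in [1], and also exact evaluations. The choice $b=0.6$, $c=0.4996$, $a=0.9992+0.0003/d$ satisfies Assumption 3 and (4). The constant $500$ is not optimized. In case (A), condition (4) gives $N_k\alpha_k^2/\lambda_k^2\to\infty$, so the classical square-summability condition is deliberately violated.

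## IV. Almost Sure Convergence of the Algorithm

In Subsections A–C we fix a stage, drop the index $k$, and take $N$ large. The recursion is continued beyond time $R$ when convenient.

### A. Properties of the Approximated Subgradient

We measure lengths and function values in units of $T$. Put

$$D=\mathcal X/T,\qquad\varphi(x)=f(Tx)/T,\qquad\rho=\lambda/T,\qquad\delta=\alpha/T=4\lambda^2/\sigma^2,$$

and write $x_n$ for the rescaled iterates. Then $\varphi$ is $L$-Lipschitz and $x_{n+1}=\mathcal P_D(x_n-\delta y_n)$. Define

$$\mu=N^{-(1-b)/3},\qquad s=\mu^{1/20},\qquad J=N\delta,\qquad V=\varphi_s.$$

Note that $J$ is a constant multiple of $N^{1-2c}$. Assumption 3 gives

$$\delta/\beta\le\mu,\qquad\sqrt\delta\le\rho\le s,\qquad T^{-1}\le\mu^{-1/100},\qquad Js^{1/7}\le N^{-\gamma}.\tag{5}$$

Also $|V-\varphi|\le Cs$, $\|\nabla V\|\le L$ and $\|\nabla^2V\|\le C/s$.

The estimator in (3) is unbiased for the smoothed gradient [2]. Separating the additive noise in case (A), or the added noise in case (B), gives

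$$\tilde g_n=\nabla\varphi_\rho(x_n)+M_n+\sqrt{2/\delta}\;\nu_nU_n.\tag{6}$$

Here the $\nu_n$ are i.i.d., independent of the $U_n$, and satisfy $\mathbb E\nu_n^2=1$ and $\mathbb E\nu_n^4\le C$. The pair $(\nu_n,U_n)$ is independent of $\mathcal F_n$. The conditional second moment of $M_n$ is at most $C$ in case (A) and $CN^c$ in case (B). Hence, in both cases,

$$\mathbb E[M_n\mid\mathcal F_n]=0,\qquad\delta\,\mathbb E[\|M_n\|^2\mid\mathcal F_n]\le\mu.\tag{7}$$

The fields $\nabla\varphi_\rho$ and $\nabla V$ need not be close pointwise. The next lemma shows that their difference averages out along the iterates. It applies the short-time Gaussian approximation of Fournier and Printems [21] at each spatial scale.

**Lemma 1.** *Run the recursion without projection, from any initial state. For $n\delta\le2s$,*

$$\mathbb E\Big\|\delta\sum_{i<n}(\nabla\varphi_\rho-\nabla V)(x_i)\Big\|\le Cs^{7/6}\log N.$$

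*Proof.* The function $\varphi_\rho-V$ is a sum of $O(\log N)$ functions $\psi=\varphi_r-\varphi_{r'}$ with $\rho\le r\le r'\le\min(2r,s)$. Each satisfies

$$|\psi|\le Cr,\qquad\|\nabla\psi\|\le2L,\qquad\|\nabla^2\psi\|\le C/r.$$

It suffices to prove the bound $Cs^{7/6}$ for one such $\psi$.

**Step-1: Choice of a lag.** Put $w_j=1-(1-\beta)^j$. Let $m$ be the least integer for which $S=(\delta\sum_{j<m}w_j^2)^{1/2}$ is at least $rs^{-1/3}$. Since $\delta\le r^2$, we have $S\le2rs^{-1/3}$. Since $w_j\ge1/2$ for $j\ge1/\beta$,

$$m\delta\le4S^2+2\delta/\beta\le Cs^{4/3}.$$

**Step-2: Conditional means.** Solving the recursion for $y$ gives

$$x_{i+m}=z_i-\delta\sum_{l<m}w_{m-1-l}\,\tilde g_{i+l},$$

where $z_i$ is $\mathcal F_i$-measurable. Insert (6). By Cauchy–Schwarz and (7), its first two terms contribute a vector of conditional mean norm at most $(L\sqrt{m\delta}+\sqrt\mu)S\le Crs^{1/3}$. Deleting this vector changes $\mathbb E[\nabla\psi(x_{i+m})\mid\mathcal F_i]$ by at most $Cs^{1/3}$.

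Given $\mathcal F_i$ and the $\nu$'s, the remaining term is centered Gaussian with covariance $2vI$, where $v=\delta\sum_{l<m}w_{m-1-l}^2\nu_{i+l}^2$. We have $\mathbb Ev=S^2$ and $\operatorname{Var}v\le C\delta S^2$. Therefore $\mathbb P(v<S^2/2)\le C\delta/S^2\le Cs^{2/3}$. For fixed $v\ge S^2/2$, Gaussian integration by parts gives

$$\|\mathbb E\nabla\psi(z+\sqrt{2v}\,U)\|\le Cr/\sqrt v\le Cs^{1/3}.$$

It follows that $\|\mathbb E[\nabla\psi(x_{i+m})\mid\mathcal F_i]\|\le Cs^{1/3}$.

**Step-3: Summation.** For $i\ge m$, the vectors $\nabla\psi(x_i)-\mathbb E[\nabla\psi(x_i)\mid\mathcal F_{i-m}]$ are bounded. They are orthogonal in $L^2$ when their indices differ by at least $m$. Thus

$$\mathbb E\Big\|\delta\sum_{i<n}\nabla\psi(x_i)\Big\|\le C\delta\big(m+ns^{1/3}+\sqrt{nm}\big)\le Cs^{7/6}.\qquad\blacksquare$$

### B. Comparison with a Reflected Diffusion

Let $w$ be a right-continuous path with $w(0)\in D$. A *reflection* of $w$ is a path $\eta=w-\kappa$ in $D$, where $\kappa$ has bounded variation, $\kappa(0)=0$, and $d\kappa(t)$ points into $\mathcal N_D(\eta(t))$. Continuous paths have a unique continuous reflection, and the reflected equation

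$$dZ_t=-\nabla V(Z_t)\,dt+\sqrt2\,dW_t-d\kappa_t\tag{8}$$

has a unique strong solution [22]. This solution is the symmetric diffusion with Dirichlet form $\int_D\|\nabla u\|^2d\pi$, where $\pi(dx)=e^{-V(x)}dx$ [23], [24]. Denote its transition kernel by $P_t$ and its Lebesgue density by $p_t$.

A *block* consists of $n_0=\lceil s/\delta\rceil$ steps and has duration $\Delta=n_0\delta\in[s,2s]$. A *period* consists of $n_1=n_0\lceil1/\Delta\rceil$ steps and has duration $t_1=n_1\delta\in[1,2]$.

The next two lemmas record standard estimates, with the dependence on $T$ made explicit.

**Lemma 2.** *For $0<t\le2$, $r>0$ and all starting points in $D$:*

1. $C^{-1}t^{-d/2}e^{-C\|x-z\|^2/t}\le p_t(x,z)\le Ct^{-d/2}e^{-\|x-z\|^2/(Ct)}$.
2. $\operatorname{Lip}(P_t\psi)\le C\operatorname{Lip}(\psi)$, *and* $\|P_{t_1}(x,\cdot)-P_{t_1}(x',\cdot)\|_{TV}\le C\|x-x'\|$.
3. $\mathbb P(\operatorname{dist}(Z_t,\partial D)\le r)\le Cr/\sqrt t$, *and* $\mathbb P(\sup_{u\le2}\|Z_u-Z_0\|>r)\le Ce^{-r^2/C}$.

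*Proof.* For $x\in D$ and $r\le4$, the set $B(x,r)\cap D$ is convex, has volume comparable to $r^d$, and $e^{-V}$ varies on it by a bounded factor. So, up to this scale, $\pi$ is doubling and satisfies the Poincaré inequality on balls [25], uniformly in $T$. These two properties imply two-sided Gaussian bounds for $t\le2$, with constants depending only on the doubling and Poincaré constants [26], [27]. Passing from $\pi$ to Lebesgue measure introduces a factor between $e^{-L\|x-z\|}$ and $e^{L\|x-z\|}$, which the Gaussian terms absorb. This proves 1.

For 2, use the mirror coupling [28]. By monotonicity of the normal cone, the distance $r_t$ between the two copies satisfies $dr_t\le2L\,dt+2\sqrt2\,dW'_t$ until they meet, where $W'$ is a scalar Brownian motion. A Brownian motion with this drift avoids $0$ up to time $1$ with probability at most $Cr_0$. This gives the total variation bound. The function $\chi(r)=r+(1-e^{-Lr})/L$ satisfies $r\le\chi\le2r$ and $4\chi''+2L\chi'\le2L^2\chi$. Hence $\mathbb Er_t\le Cr_0$, which gives the Lipschitz bound.

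By convexity, the points of $B(x,R)\cap D$ within distance $r$ of $\partial D$ have volume at most $CrR^{d-1}$. Summing the upper bound in 1 over $R=2^j\sqrt t$ proves the first part of 3. For the second, apply Itô's formula to $(1+\|Z_u-Z_0\|^2)^{1/2}$. Its drift and diffusion coefficients are bounded, and its reflection term is nonpositive. $\blacksquare$

**Lemma 3** (cf. [22]). *Let $w,w'$ start at the same point and have reflections $\eta,\eta'$.*

1. *If both paths stay within half the inradius of $D$ of their starting point, and $e=\sup\|w-w'\|$, then $\sup\|\eta-\eta'\|\le e+C\sqrt{e/T}$.*
2. *If both are continuous and $w-w'$ is absolutely continuous, then $\|\eta(t)-\eta'(t)\|$ is at most the variation of $w-w'$ on $[0,t]$.*

*Proof.* A right-continuous path $u$ of bounded variation satisfies $\|u(t)\|^2\le\|u(0)\|^2+2\int_0^t\langle u,du\rangle$. Let $B(z,r_D)$ be a largest ball in $D$, and take

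$$u=\kappa-w(0)+z=(w-w(0))-(\eta-z).$$

Since $\langle\eta-z,d\kappa\rangle\ge r_D\|d\kappa\|$, the variation of $\kappa$ is at most $\operatorname{diam}(D)^2/r_D\le C/T$. The same holds for $\kappa'$.

Next take $u=\kappa-\kappa'=(w-w')-(\eta-\eta')$. The monotonicity $\langle\eta-\eta',d\kappa-d\kappa'\rangle\ge0$ gives $\|u\|^2\le Ce/T$, proving 1. In case 2, it gives $d\|\eta-\eta'\|\le\|d(w-w')\|$. $\blacksquare$

To handle the fast time scale, put $q_n=\delta y_n/\beta$. Then

$$q_{n+1}=(1-\beta)q_n+\delta\tilde g_n,\qquad\delta y_n=\delta\tilde g_n-(q_{n+1}-q_n).\tag{9}$$

By (5)–(7), $q_n-(1-\beta)^nq_0$ is the sum of a vector of norm at most $L\mu$ and a vector of second moment at most $C\delta/\beta\le C\mu$. Therefore, for every $n$,

$$\mathbb P(\|q_n\|>\|q_0\|+\mu^{1/4})\le C\mu^{1/2}.\tag{10}$$

**Lemma 4.** *Let $x_0\in D$ and $\|q_0\|\le2\mu^{1/4}$. The recursion can be coupled with (8), started at $x_0$, so that:*

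1. *With probability at least $1-C\mu^{1/2}$, we have $\|x_n-Z_{n\delta}\|\le2Ln\delta+s$ whenever $n\delta\le2$.*
2. *If $\operatorname{dist}(x_0,\partial D)\ge s^{1/3}$, then $\mathbb E\|x_{n_0}-Z_\Delta\|\le Cs^{7/6}\log N$.*

*Proof.* **Step-1: Embedding of the noise.** Put $\theta_n=\delta\sum_{i<n}\nu_i^2$. Given the $\nu$'s, the vectors $\nu_iU_i$ are independent Gaussians. Hence, on an enlarged space, there is a Brownian motion $W$ with $\sqrt\delta\sum_{i<n}\nu_iU_i=-W_{\theta_n}$. We drive (8) by $W$.

Doob's inequality shows that, outside an event of probability $C\mu^{1/2}$,

$$|\theta_n-n\delta|\le\mu^{1/4},\qquad\Big\|\delta\sum_{i<n}M_i\Big\|\le\mu^{1/4}\qquad(n\delta\le2).$$

Outside a further negligible event, $\|W\|\le\log N$ on $[0,3]$, and its increments there over times at most $\mu^{1/4}$ have norm at most $\mu^{1/9}$. We work on the remaining event.

**Step-2: The driving path.** Put $H_n=\delta\sum_{i<n}\tilde g_i$. By (6),

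$$H_n=\delta\sum_{i<n}\nabla\varphi_\rho(x_i)-\sqrt2\,W_{n\delta}+O(\mu^{1/9}).$$

By (9),

$$q_n-(1-\beta)^nq_0=\sum_{j\ge1}\beta(1-\beta)^{j-1}\big(H_n-H_{(n-j)^+}\big).$$

The differences with $j\delta\le\mu^{1/4}$ are $O(\mu^{1/9})$. The others are $O(\log N)$ and have total weight at most $\exp(1-\mu^{-3/4})$. Hence $q_n=O(\mu^{1/9})$ uniformly.

The iterates are the reflection of the step path $w(t)=x_0-\delta\sum_{i<\lfloor t/\delta\rfloor}y_i$. By (9), this path is within $C\mu^{1/9}$ of

$$w'(t)=x_0-\int_0^t\nabla\varphi_\rho(x_{\lfloor u/\delta\rfloor})\,du+\sqrt2\,W_t.$$

The inradius of $D$ is of order $1/T$, which is much larger than $\log N$. By Lemma 3(1) and (5), the reflections of $w$ and $w'$ differ by at most $C\mu^{1/18-1/200}\le s$. By Lemma 3(2), the reflection of $w'$ is within $2Lt$ of $Z_t$. This proves 1.

**Step-3: Interior blocks.** Discard also the negligible event $\sup_{t\le\Delta}\|W_t\|>s^{1/3}/2$. Then neither process meets $\partial D$ during the block, and $x_n$ agrees with the unprojected recursion $x'_n$. The error $e(t)=\|x_{\lfloor t/\delta\rfloor}-Z_t\|$ satisfies

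$$e(t)\le C\mu^{1/9}+\Big\|\int_0^t(\nabla\varphi_\rho-\nabla V)(x'_{\lfloor u/\delta\rfloor})\,du\Big\|+\frac Cs\int_0^te(u)\,du.$$

Since $\Delta\le2s$, Grönwall's inequality and Lemma 1 give the required bound on this event. The discarded events contribute at most $C\mu^{1/2}\operatorname{diam}D\le s^2$. $\blacksquare$

**Proposition 1.** *Let $x_0\in D$ and $y_0=0$, and fix $0\le i<n_1$. The recursion can be coupled with (8), started at $x_i$, so that the following hold with probability at least $1-N^{-\gamma}$.*

1. $\|x_{i+jn_1}-Z_{jt_1}\|\le1$ *for all integers* $0\le j\le J$.
2. *The iterates with indices in $[0,i]$, or in any one interval $[i+jn_1,i+(j+1)n_1]$ with $j\le J$, form a set of diameter at most $\log N$.*

*Proof.* **Step-1: One period.** We first show that, from any state with $\|q_0\|\le\mu^{1/4}$,

$$\mathcal W_1\big(\operatorname{law}(x_{n_1}),P_{t_1}(x_0,\cdot)\big)\le s^{1/7}.\tag{11}$$

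Let $2s^{1/3}\le n\delta\le2$. Apply (10) and Lemma 4(1) at the index $n-\lceil s^{1/3}/\delta\rceil$, and then Lemma 2(3). This gives

$$\mathbb P(\operatorname{dist}(x_n,\partial D)<s^{1/3})\le Cs^{1/6}.\tag{12}$$

For a $1$-Lipschitz $\psi$, put $u_j=P_{t_1-j\Delta}\psi$. These functions are $C$-Lipschitz, and

$$\mathbb E\psi(x_{n_1})-P_{t_1}\psi(x_0)=\sum_{j<n_1/n_0}\mathbb E\big[u_{j+1}(x_{(j+1)n_0})-P_\Delta u_{j+1}(x_{jn_0})\big].$$

There are at most $2/s$ terms. Condition each on the state at the start of its block. By (10), states with $\|q\|>2\mu^{1/4}$ contribute at most $Cs^2$. For the other states, Lemma 4 bounds the conditional error by $Cs^{7/6}\log N$ at distance at least $s^{1/3}$ from $\partial D$, and by $Cs$ everywhere.

We use (12) for all but the first $O(s^{-2/3})$ blocks. The sum then has absolute value at most $Cs^{1/6}\log N\le s^{1/7}$. This proves (11).

**Step-2: Many periods.** Write $X_j=x_{i+jn_1}$ and set $Y_0=X_0$. Given the past, couple $X_{j+1}$ optimally for $\mathcal W_1$ with a variable $Y'_{j+1}$ of law $P_{t_1}(X_j,\cdot)$. Then couple $Y'_{j+1}$ maximally with a variable $Y_{j+1}$ of law $P_{t_1}(Y_j,\cdot)$. The sequence $Y$ is a Markov chain with kernel $P_{t_1}$, so it extends to a solution of (8) with $Z_{jt_1}=Y_j$.

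Let $E_j$ be the event that $Y_l=Y'_l$ for $1\le l\le j$ and $\|q_{i+ln_1}\|\le\mu^{1/4}$ for $l<j$. By (11),

$$\mathbb E[\|X_j-Y_j\|;E_j]\le s^{1/7}.$$

Lemma 2(2) and (10) now give $\mathbb P(E_j\setminus E_{j+1})\le Cs^{1/7}$. Markov's inequality and a union bound show that 1 fails with probability at most $CJs^{1/7}$. Statement 2 follows from (10), Lemma 4(1) and Lemma 2(3), with failure probability at most $CJ\mu^{1/2}$. We conclude by (5). $\blacksquare$

### C. Exploration of Sublevel Sets

Let $Y_j=Z_{jt_1}$. The diffusion may cross a low barrier and never return, so it need not explore the component in which it starts. We show instead that at most times it has *already* explored the component in which it currently lies. The tool is the classical bound on a Green function by the resistance of a path [29]; compare the path method of [15].

**Proposition 2.** *From any starting point, the following hold with probability at least $1-C/N$.*

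1. $V(Y_j)\le V(Y_l)+C\log N$ *for all* $0\le l\le j\le J$.
2. *All but $CT^{-2d}\log N$ indices $j$ have the following property. For any $x\in D$ with $\|x-Y_j\|\le1$, every point of the component of $\{z\in D:\varphi(z)\le\varphi(x)+1\}$ containing $x$ is within distance $2$ of $\{Y_0,\dots,Y_j\}$.*

*Proof.* By Lemma 2(1), $p_{t_1}(x,z)\le Ce^{V(x)-V(z)}$. Since $\pi$ is invariant, the same bound holds for $p_{jt_1}$ for every $j\ge1$. Hence

$$\mathbb P_x\big(V(Y_j)>V(x)+h\big)\le CT^{-d}e^{-h}.$$

The Markov property and a union bound over pairs $l<j$ prove 1.

For 2, partition $D$ into the Voronoi cells of a maximal $1$-separated subset. There are at most $CT^{-d}$ cells. Each has volume at least $1/C$ and lies within distance $1$ of its center.

Call $Q'$ *accessible* from $Q$ if there are distinct cells $Q=Q_0,\dots,Q_l=Q'$ such that consecutive centers are within distance $3$, and $V$ exceeds its value at the center of $Q$ by at most $C_0$ on all of them. We choose the constant $C_0$ so that, when $Y_j\in Q$, every cell meeting one of the components in 2 is accessible from $Q$. This is possible because those components are connected, $\varphi$ is Lipschitz, and $|V-\varphi|\le C$.

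**Claim: If $Q'\ne Q$ is accessible from $Q$, the expected number $u(x)$ of visits to $Q$ before the first visit to $Q'$ is at most $CT^{-d}$, for every starting point $x$.**

The function $u$ is bounded, because $p_{t_1}$ is bounded below on $D\times D$. It vanishes on $Q'$ and satisfies $u-P_{t_1}u=\mathbf 1_Q$ elsewhere. Normalize $V$ to vanish at the center of $Q$, and let $\bar u_m$ be the Lebesgue average of $u$ on $Q_m$. By reversibility,

$$\frac12\iint(u(x)-u(z))^2p_{t_1}(x,z)\,dz\,\pi(dx)=\int u\,(u-P_{t_1}u)\,d\pi=\int_Qu\,d\pi\le C\bar u_0.$$

On $Q_m\times Q_{m+1}$, both $p_{t_1}$ and $e^{-V}$ are at least $1/C$. By Jensen's inequality, Cauchy–Schwarz and $\bar u_l=0$, the left side is at least

$$C^{-1}\sum_{m<l}(\bar u_m-\bar u_{m+1})^2\ge\frac{\bar u_0^2}{Cl}.$$

Thus $\bar u_0\le Cl\le CT^{-d}$.

Put $u^*=\sup u$, which equals $\sup_Qu$ by the strong Markov property. For $x\in Q$, the law $P_{t_1}(x,\cdot)$ dominates $\epsilon_0$ times the uniform law on $Q$, where $\epsilon_0>0$ is a constant. Therefore $u^*\le1+\epsilon_0\bar u_0+(1-\epsilon_0)u^*$, which proves the claim.

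By Markov's inequality and the strong Markov property, the number of visits in the claim exceeds $m\lceil2u^*\rceil$ with probability at most $2^{-m}$. Take $m$ of order $\log N$ and a union bound over pairs of cells. With probability at least $1-1/N$, whenever a cell has been visited more than $CT^{-d}\log N$ times, every cell accessible from it has been visited. Each cell thus accounts for at most $CT^{-d}\log N$ exceptional indices, and there are at most $CT^{-d}$ cells. $\blacksquare$

### D. Almost Sure Convergence of Iterates

We return to the original units and first describe a single stage.

**Theorem 1.** *Let Assumptions 1–3 hold. For all large $k$ and every starting point, stage $k$ has the following properties with probability at least $1-N_k^{-\gamma}$.*

1. *Every step has length at most $T_k\log N_k$, and $x_n\in\mathcal C(x_m,CT_k\log N_k)$ for $0\le m\le n\le R_k$.*
2. *If (4) holds, every point of $\mathcal C(\xi_k,T_k)$ is within distance $3T_k$ of $A_k$.*

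*Proof.* Write $R=i+j^*n_1$ with $0\le i<n_1$, and condition on $i$. Then $j^*$ is uniform on a set of at least $J/3$ integers in $[0,J]$. It is independent of the continued recursion, and we construct the coupling of Proposition 1 independently of it.

In rescaled units, each iterate and each segment joining consecutive iterates lies within $C\log N$ of the point $Y_j$ that begins its period. For indices below $i$, use $Y_0$. By Proposition 2(1), the polygonal path from $x_m$ to $x_n$ stays in $\{\varphi\le\varphi(x_m)+C\log N\}$. Together with Proposition 1(2), this proves 1.

The index $j^*$ is exceptional in Proposition 2(2) with probability at most

$$CT^{-2d}J^{-1}\log N\le CN^{2d(a-2c)-(1-2c)}\log N.$$

Under (4), this is at most $N^{-\gamma}$. If $j^*$ is not exceptional, take $x=x_R$ in Proposition 2(2). Each $Y_l$ with $l\le j^*$ is within distance $1$ of an iterate of the stage, which proves 2. $\blacksquare$

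We can now prove the main result.

**Theorem 2.** *Let Assumptions 1–3 hold. Almost surely, the values of $f$ along the whole sequence of iterates converge to a limit $\ell$. If (4) also holds, then almost surely the limit set $\Gamma$ of the iterates is a floor at level $\ell$, and $A_k\to\Gamma$ in the Hausdorff metric.*

*Proof.* By the Borel–Cantelli lemma, the conclusions of Theorem 1 hold almost surely for all large $k$. Put

$$h_k=C\sum_{j\ge k}T_j\log N_j.$$

Since $T_k$ is a constant multiple of $2^{-(a-2c)k^2}$, we have $h_k\to0$, and $h_{k+1}\le T_k$ for large $k$.

By (2), if $x$ is an iterate of a late stage $k$, all later iterates lie in $\mathcal C(x,h_k)$. The upper limit of the function values is therefore at most $f(x)+h_k$. Letting $x$ run through a subsequence that realizes the lower limit shows that the values converge.

The steps tend to zero, so the limit set $\Gamma$ is nonempty, compact and connected. Also $f\equiv\ell$ on $\Gamma$. Let $\Gamma'$ be the component of $\{x\in\mathcal X:f(x)\le\ell\}$ that contains $\Gamma$.

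For large $k$, all iterates after $\xi_k$ lie in $\mathcal C(\xi_k,h_{k+1})\subset\mathcal C(\xi_k,T_k)$. Hence this closed set contains $\Gamma$, and $\ell\le f(\xi_k)+T_k$. Since $\Gamma'$ is connected,

$$\Gamma'\subset\mathcal C(\xi_k,T_k).$$

Under (4), Theorem 1(2) shows that every point of $\Gamma'$ is within $3T_k$ of $A_k$. Thus $\Gamma'=\Gamma$. Finally, $\max_{x\in A_k}\operatorname{dist}(x,\Gamma)\to0$ because $\Gamma$ is the limit set. This gives Hausdorff convergence. $\blacksquare$

**Remark 2.** The proof uses two features of the schedule. The random length makes the last point of a stage typical. The sudden fall in temperature then confines the iterates to a set that has already been explored. We do not claim Theorem 2 for smoothly decreasing gains.

The next proposition relates floors to familiar optimality conditions.

**Proposition 3.** *Let Assumption 1 hold, and let $\Gamma$ be a floor at level $\ell$.*

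1. *Every neighborhood of $\Gamma$ contains a local minimizer of (1).*
2. *Every $\bar x\in\Gamma$ is stationary. If $\bar x$ is interior to $\mathcal X$ and $f$ is $C^2$ near it, then $\nabla^2f(\bar x)\succeq0$.*
3. *If $\{x\in\mathcal X:f(x)\le\ell\}$ has finitely many components, every point of $\Gamma$ is a local minimizer. This applies whenever $f$ and $\mathcal X$ are semialgebraic, or definable in a common o-minimal structure.*

*Proof.* Let $g$ be continuous, and let $K$ be a component of the compact set $A=\{x\in\mathcal X:g(x)\le\ell\}$. Components and quasi-components of a compact metric space coincide. Hence every neighborhood of $K$ contains a set $O\supset K$ that is both open and closed in $A$. A minimizer of $g$ over $O$ is a local minimizer over $\mathcal X$, because nearby points either belong to $O$ or have value above $\ell$. Taking $g=f$ proves 1.

For 2, take $g=f+\epsilon\|\cdot-\bar x\|^2$ with $\epsilon>0$. The component of $\bar x$ in $\{g\le\ell\}$ lies in $\Gamma$, so it equals $\{\bar x\}$. We obtain local minimizers $z_j\to\bar x$ of $g$, which satisfy

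$$-2\epsilon(z_j-\bar x)\in\partial_Lf(z_j)+\mathcal N_{\mathcal X}(z_j).$$

Both maps have closed graphs and $\partial_Lf$ is bounded, so $\bar x$ is stationary. In the smooth interior case, $\nabla^2f(z_j)\succeq-2\epsilon I$. Let $j\to\infty$ and then $\epsilon\to0$.

In case 3, $\Gamma$ is itself open in the sublevel set, so we may take $O=\Gamma$. $\blacksquare$

Without the finiteness condition, a floor need not consist of local minimizers. An example is $\{0\}$ for $f(x)=x^2\sin(1/x)$ on $[-1,1]$.

Hausdorff convergence allows a convergent sequence to be extracted online. Draw one standard Gaussian vector $v$, independently of the run. Let $\hat x_k$ maximize $\langle v,\cdot\rangle$ over $A_k$. This requires no further measurements.

**Corollary 1.** *Under Assumptions 1–3 and (4), the sequence $\hat x_k$ converges almost surely to a single stationary point, which lies on a floor. If $f$ and $\mathcal X$ are semialgebraic or definable, then this point, and every limit point of the iterates, is a local minimizer.*

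*Proof.* The support function of $\Gamma$ is differentiable almost everywhere, and $v$ is independent of $\Gamma$. Hence $\langle v,\cdot\rangle$ almost surely has a unique maximizer over $\Gamma$. Since $A_k\to\Gamma$, every limit point of $\hat x_k$ is this maximizer. Now apply Proposition 3. $\blacksquare$

**Corollary 2.** *Let Assumptions 1–3 and (4) hold, and put $h=CN_k^{-(a-2c)}\log N_k$. Stage $k$ uses at most $2N_k$ measurements. For large $k$ and any starting point, with probability at least $1-N_k^{-\gamma}$ there is $z\in\mathcal X$ such that*

$$\|z-\xi_k\|\le\sqrt h,\qquad\operatorname{dist}\big(0,\partial_Lf(z)+\mathcal N_{\mathcal X}(z)\big)\le\sqrt h.$$

*Proof.* The two parts of Theorem 1 give $f\ge f(\xi_k)-h$ on $\mathcal C(\xi_k,T_k)$. Let $z$ minimize $f+\sqrt h\,\|\cdot-\xi_k\|$ over this set. Then $\|z-\xi_k\|\le\sqrt h$ and $f(z)\le f(\xi_k)$. The second inequality shows that the set contains $B(z,T_k/L)\cap\mathcal X$. Thus $z$ is a local minimizer of the penalized function on $\mathcal X$, and the sum rule finishes the proof. $\blacksquare$

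**Remark 3.** The cost in Corollary 2 is polynomial in the inverse accuracy for fixed $d$, with an exponent that grows with $d$. Exponential dependence on $d$ is unavoidable for this kind of guarantee [30]. We make no claim that the exponent is optimal among all algorithms.

## V. Sharpness of the Threshold

The factor $2d$ in (4) has a geometric meaning. In units of $T$, a valley can have length almost $T^{-d}$, and a diffusion needs time almost $T^{-2d}$ to cross it. We place one such valley at each temperature.

**Theorem 3.** *Let $d\ge2$ and $\mathcal X=[0,1]^{d-1}\times[0,2]$. Suppose that Assumptions 2 and 3 hold and that $2d(a-2c)>1-2c$. There are a Lipschitz function $f$ and a starting point with the following properties, where the height of a point is its last coordinate.*

1. *The face of height $2$ is the only floor, and it is exactly the set of local minimizers.*
2. *With probability tending to one as $k_0\to\infty$, every limit point of the iterates has height at most $1$.*

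*Proof.* **Step-1: Construction.** Put $p=(1-2c)/(a-2c)\in[1,2d)$, so that $J$ is a constant multiple of $T^{-p}$. Fix $0<\epsilon<1/2$ with $2d-p>2d\epsilon$. Let $\omega_k$ be the power of $2$ in $[T_k^{1-\epsilon},2T_k^{1-\epsilon})$.

For large $k$, let $S_k$ be the slab of $\mathcal X$ between the heights $1-3\cdot4^{-k}$ and $1-2\cdot4^{-k}$. Divide it into cubes of side $\omega_k$. Join their centers by a path that snakes through one horizontal layer after another, entering and leaving the slab vertically. Round the corners at scale $\omega_k/10$, and tilt the horizontal pieces slightly so that the height strictly increases. Join successive slabs by smooth rising arcs, and extend the first piece vertically downward to infinity.

The resulting curve has the following properties for each large $k$.

- Its length in $S_k$ is at least $C^{-1}4^{-k}\omega_k^{1-d}$.
- It is vertical within height $\omega_k/4$ of the top and bottom of $S_k$, and near height $0$.
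- Up to the top of $S_k$, it stays at least $\omega_k/4$ from the lateral faces and has a tubular neighborhood of radius $\omega_k/C$.

Let $\mathcal G$ be the union of this curve and the half-space of heights at least $1$. Writing $x^{(d)}$ for the height, define

$$f(x)=\operatorname{dist}(x,\mathcal G)+g(x^{(d)}),\qquad g(t)=\tfrac14\operatorname{sgn}(1-t)\,e^{-1/|1-t|}.$$

The function $g$ is strictly decreasing, with $|g'|\le1/4$. For large $k$, it lies between $0$ and $T_k$ at the heights of $S_k$.

Off $\mathcal G$, moving toward a nearest point of $\mathcal G$ strictly decreases $f$. On $\mathcal G$, moving upward strictly decreases $f$. The part of $\mathcal G\cap\mathcal X$ above any given height is connected. Hence every nonempty sublevel set is connected and contains the top face, and 1 follows.

Let $E_k$ be the event that $\xi_k$ has height at most $1-4^{-k}$ and $\operatorname{dist}(\xi_k,\mathcal G)\le T_k^{1-\epsilon/4}$. Start at the point of the curve at height $0$, which satisfies the conditions of $E_{k_0-1}$. We show that, given $E_{k-1}$, the event $E_k$ fails with probability at most $N_k^{-\gamma}$.

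**Step-2: The diffusion stays near the curve.** Use the rescaled units of stage $k$ and the coupling in the proof of Theorem 1. Let $r$ be the distance to $\mathcal G/T$. Since $T_{k-1}/T_k=T^{-o(1)}$, on the event of Proposition 1 the diffusion starts below the slab, with $r(Z_0)\le T^{-\epsilon/3}$.

Let $D'$ be the part of $D$ below the top of the slab. Let $\bar Z$ solve (8) with reflection in $D'$. It agrees with $Z$ until that top is reached. Lemma 2 applies to $D'$ with uniform constants.

Consider the tube $\mathcal T=\{x\in D':r(x)\le T^{-\epsilon/2}\}$. It is much thinner than the tubular neighborhood, whose radius is of order $T^{-\epsilon}$. Hence $r^2$ is smooth there, $\|\nabla^2r\|\le C/r$, and $\langle\nabla V,\nabla r\rangle\ge1/2$ wherever $r\ge1$. The generator $\mathcal L$ of $\bar Z$ therefore satisfies

$$\mathcal L\chi\le C-\chi/32\quad\text{on }\mathcal T,\qquad\chi=\cosh(r/4).$$

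Reflection does not affect $\chi$. Indeed, the tube meets $\partial D'$ only in the horizontal faces, where $\nabla r$ is horizontal.

By optional stopping, the probability of leaving $\mathcal T$ before time $3J$ is at most $(\chi(Z_0)+CJ)/\cosh(T^{-\epsilon/2}/4)$, which is negligible. For each $t\in[T^{-\epsilon},J]$, the expectation of $\chi(\bar Z_t)$ on the event of no exit is at most $C+e^{-t/32}\chi(Z_0)\le C$. So, at each such time, $r(\bar Z_t)\le T^{-\epsilon/4}/2$ outside a negligible event.

**Step-3: The diffusion does not cross the slab.** Let $\psi$ be the arclength coordinate of the nearest point of the curve. It is smooth, with $\|\nabla\psi\|\le2$, on the tube of twice the radius. Extend it smoothly to $D'$. A crossing of the slab inside $\mathcal T$ changes $\psi$ by at least

$$\Lambda=C^{-1}4^{-k}\omega_k^{1-d}/T=T^{-d+(d-1)\epsilon+o(1)}.$$

By the choice of $\epsilon$, we have $\Lambda^2/J\ge T^{-\epsilon}$.

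Let $\mathbb P_\pi$ be the path measure of $\bar Z$ with initial measure $\pi$ on $D'$. The Lyons–Zheng decomposition [31], [24, Section 5.7] gives

$$\psi(\bar Z_t)-\psi(\bar Z_0)=\tfrac12\mathsf M_t+\tfrac12(\hat{\mathsf M}_{J-t}-\hat{\mathsf M}_J),\qquad0\le t\le J.$$

Here $\mathsf M$ and $\hat{\mathsf M}$ are continuous martingales for the forward and reversed process. Each has total quadratic variation $2\int_0^J\|\nabla\psi(\bar Z_t)\|^2dt$, which is at most $8J$ on paths in $\mathcal T$. Since $V\ge-C$ on $D'$, we have $\pi(D')\le CT^{-d}$. The exponential martingale inequality yields

$$\mathbb P_\pi\Big(\bar Z_{[0,J]}\subset\mathcal T,\ \sup_{t\le J}|\psi(\bar Z_t)-\psi(\bar Z_0)|\ge\Lambda/2\Big)\le CT^{-d}e^{-T^{-\epsilon}/C}.\tag{13}$$

Let $\vartheta$ be the first time at which $\bar Z$ reaches the bottom of the slab. If $\bar Z_\vartheta\in\mathcal T$, then $V(\bar Z_\vartheta)\le T^{-\epsilon/2}+C$. By Lemma 2(1), the conditional law of $\bar Z_{\vartheta+1}$ is then at most $C\exp(T^{-\epsilon/2})\,\pi$. By Lemma 2(3), $\psi$ changes by at most $2\log N$ during $[\vartheta,\vartheta+1]$, outside a negligible event. The strong Markov property and (13) show that reaching the top before time $J$ is negligible.

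**Step-4: Conclusion.** The last iterate is within rescaled distance $1$ of $Z_{j^*t_1}$. The time $j^*t_1$ is independent of the diffusion. It belongs to $[T^{-\epsilon},J]$ except with probability $CT^{-\epsilon}/J\le CT^{1-\epsilon}$. Steps 2 and 3 therefore give $E_k$ with the stated probability.

Thus all the events $E_k$ hold with probability at least $1-\sum_{k\ge k_0}N_k^{-\gamma}$. On their intersection $f(\xi_k)\ge0$ for every $k$, so the limit $\ell$ in Theorem 2 is nonnegative. Since $f<0$ at heights above $1$, this proves 2. $\blacksquare$

## VI. Conclusion

Under the noise and gain conditions of Section III and the inequality (4), restarted Gaussian smoothing converges almost surely to an entire floor of any Lipschitz objective. This yields an output sequence with a single stationary limit, and local minimizers for all semialgebraic problems. Within the range of Assumption 3 and for $d\ge2$, inequality (4) is sharp except possibly at equality. It remains open to find the threshold when $c$ is far from $1/2$, and to describe the limit set for smoothly decreasing gains or for state-dependent noise without added Gaussian noise.
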